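# Projecting Is Faster than Constraining: Positive Semidefinite Covariance Estimation under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel estimator of a covariance function can be made positive semidefinite in two ways: by projecting it after regularization, or by imposing the constraint during regularization. We show that the two are not interchangeable when the covariance function lies outside the reproducing kernel Hilbert space (RKHS). Under a Hölder source condition, we determine the exact worst-case rate of the constrained Tikhonov estimator for all sampling frequencies. For sparse designs, it is polynomially slower than the rate of the projected estimator, whatever the regularization parameter. Below an explicit smoothness threshold, we also prove a polynomial loss simultaneously for all convex spectral penalties, already for a rank-one Gaussian process. For a fixed number of observations per curve, the trace norm attains the exponent of this lower bound.

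## 1. Introduction

Most second-order methods in functional data analysis need a positive semidefinite (PSD) estimate of the covariance function, and smoothing discrete noisy data does not produce one automatically. One remedy is to smooth first and then delete the negative eigenvalues. Another is to minimize the smoothing criterion over the PSD cone. Since the true covariance function belongs to the cone, one expects the second remedy to be at least as accurate as the first. We show that it can be worse by a power of the sample size.

Let $X_1,\dots,X_n$ be independent copies of a centered process $X$ on $T=[0,1]$ with covariance function $C_0$. We observe
$$Y_{il}=X_i(t_{il})+\epsilon_{il},\qquad 1\le l\le m,\quad 1\le i\le n. \tag{1.1}$$
The locations are i.i.d. uniform, the errors are i.i.d. and centered, and curves, locations and errors are mutually independent. The number $m\ge2$ may depend on $n$. Both remedies fit the products $Y_{il}Y_{il'}$, $l\ne l'$, by penalized least squares in a tensor-product RKHS $\mathcal H_2=\mathcal H\otimes\mathcal H$.

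**Existing works.** Cai and Yuan [2] introduced the unconstrained Tikhonov estimator in $\mathcal H_2$ and showed that it attains a univariate rate up to a logarithm. Wong and Zhang [17] imposed the PSD constraint and allowed general spectral penalties; see [16] for multidimensional domains. The theory in [17] assumes $C_0\in\mathcal H_2$ and gives the same rates with and without the constraint.

Gupta and Sriperumbudur [4] replaced the assumption $C_0\in\mathcal H_2$ by a source condition, which covers misspecified targets. They obtained near-minimax rates for unconstrained spectral estimators and enforced positivity by a final $L^2$ projection. Terada and Yara [12] also use projection. This raises the question studied here: *under the source condition of [4], may the projection be replaced by the constraint of [17]?*

Without constraints, an overly smooth penalty is known to be harmless [3, 11]. The nonlinear theory of such penalties in [7] takes the target to be interior to the feasible set, whereas the PSD cone has empty interior. Constraints are known to degrade approximation rates in shape-preserving approximation [8], and least squares is known to be suboptimal in multivariate convex regression [9]. Our argument that a convex penalty must either bias the signal or fit the noise is in the spirit of Bellec [1]. To our knowledge, no rate for constrained covariance estimators was available in the misspecified regime.

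### 1.1. Contributions

Let the kernel have eigenvalues of order $j^{-b}$, let $\alpha$ be the source exponent, and put $s=\alpha b>1/2$. Misspecification means $\alpha<1/2$.

*(i)* We identify the obstruction. The approximation error of $\mathcal H_2$ at penalty level $\lambda$ is of order $\lambda^{2\alpha}$, but it becomes $\lambda^{\alpha/(1-\alpha)}$ when the approximant must be PSD (Proposition 2.3).

*(ii)* For $\alpha<1/2$, the optimally tuned constrained Tikhonov estimator has worst-case squared $L^2$ error of exact order
$$\frac1n+(nm)^{-\frac{2s}{2s+1}}+(nm^2)^{-\frac{s}{s+1-\alpha}}$$
(Theorem 2.4). The last term is new, and it is the price of the constraint. For $1/2\le\alpha\le1$, the constraint is harmless (Proposition 2.2).

*(iii)* For $\alpha<\frac12-\frac1{4b}$, a polynomial loss occurs for every convex spectral penalty, even one chosen after seeing the data and the truth (Theorem 3.1). The loss concerns the sum of the $L^2$ and in-sample errors, and also the $L^2$ error alone unless the RKHS norm of the fit is very large.

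*(iv)* For fixed $m$, the trace-norm penalty attains this last bound up to a logarithmic factor (Theorem 3.3).

For example, take the periodic cubic spline kernel ($b=4$), $s=1$ and fixed $m$. Up to logarithms, the squared errors are as follows.

| Estimator | Rate |
|---|---|
| Tikhonov, then projection (minimax) | $n^{-2/3}$ |
| PSD constraint, best convex spectral penalty | $n^{-3/5}$ |
| PSD constraint, Tikhonov penalty | $n^{-4/7}$ |

### 1.2. Organization

Section 2 treats the Tikhonov penalty and Section 3 treats general convex penalties. Section 4 contains the proofs. Supporting lemmas are in Appendices A and B.

### 1.3. Definitions and Notation

Let $\mathcal H$ have kernel $\sum_j\tau_j\psi_j(t)\psi_j(t')$, where $\{\psi_j\}$ is an orthonormal basis of $L^2(T)$, and let $\Lambda=\operatorname{diag}(\tau_j)$. We identify $F=\sum F_{jk}\psi_j\otimes\psi_k$ with its coefficient matrix. Thus $\|F\|$ is both the $L^2(T\times T)$ norm and the Hilbert–Schmidt norm. Define
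$$\|F\|_\gamma=\|\Lambda^{-\gamma}F\Lambda^{-\gamma}\|,\qquad H_F=\Lambda^{-1/2}F\Lambda^{-1/2}.$$
Then $\|\cdot\|_{1/2}$ is the norm of $\mathcal H_2$, and $H_F$ represents the operator that $F$ induces on $\mathcal H$. Let $\mathcal K=\{C\in\mathcal H_2:C\succeq0\}$.

We write $\|\cdot\|_{S_p}$ for Schatten norms and $\Pi_I$ for the projection onto the coordinates in $I$. For powers of two $u,v$, $F^{uv}$ is the block of $F$ with indices in $[u,2u)\times[v,2v)$. Put $N=nm^2$ and
$$\langle F,F'\rangle_n=\frac1{nm(m-1)}\sum_{i}\sum_{l\ne l'}F(t_{il},t_{il'})F'(t_{il},t_{il'}).$$
The symbol $W$ stands for the array $Y_{il}Y_{il'}$, and $\xi_{jk}=\langle W-C_0,\psi_j\otimes\psi_k\rangle_n$.

For weights $w_{jk}\in[1,\infty]$, let $d(w)=\sum w_{jk}^{-1}$, let $d_1(w)$ be the largest row or column sum of $(w_{jk}^{-1})$, and set
$$\|F\|_w^2=\sum w_{jk}F_{jk}^2,\qquad \zeta_w^2=\sum\frac{\xi_{jk}^2}{w_{jk}},\qquad \varepsilon_w=\sup_{\|F\|_w\le1}\big|\|F\|_n^2-\|F\|^2\big|.$$
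When $d(w)<\infty$, Cauchy–Schwarz gives $|\langle W-C_0,F\rangle_n|\le\zeta_w\|F\|_w$. The weights $w^\mu_{jk}=1+\mu/(\tau_j\tau_k)$ give $\|F\|_{w^\mu}^2=\|F\|^2+\mu\|F\|_{1/2}^2$.

Constants in $\lesssim$ do not depend on $n$ or $m$. The symbol $\lesssim_p$ denotes a bound in probability, uniform over the laws considered. Throughout, $n$ is large.

## 2. Hilbert–Schmidt Regularization

We compare
$$\tilde C_\lambda=\arg\min_{C\in\mathcal H_2}\big\{\|W-C\|_n^2+\lambda\|C\|_{1/2}^2\big\},\qquad \hat C_\lambda=\arg\min_{C\in\mathcal K}\big\{\|W-C\|_n^2+\lambda\|C\|_{1/2}^2\big\}.$$
Let $\tilde C_\lambda^+$ be the $L^2$ projection of $\tilde C_\lambda$ onto the PSD cone. Then $\tilde C_\lambda^+$ is the Tikhonov case of the estimator in [4], and $\hat C_\lambda$ is the Hilbert–Schmidt estimator of [17].

**Assumption 1.** The $\psi_j$ are continuous, $\sup_j\|\psi_j\|_\infty\le\kappa$, and $\tau_j$ is nonincreasing with $\tau_j\asymp j^{-b}$ for some $b>1$.

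**Assumption 2.** $\|C_0\|_\alpha\le R$, where $s=\alpha b>1/2$.

**Assumption 3.** $\mathbb EX=0$, $\mathbb E\|X\|_{L^2}^4\le M$ and $\mathbb E\epsilon^2\le\sigma^2$.

**Assumption 4.** For $0<h<1/2$ and $t\in[h,1-h]$, there is $\varphi_t\in\mathcal H$ vanishing outside $[t-h,t+h]$ with $0\le\varphi_t\le1$, $\varphi_t(t)=1$ and $\|\varphi_t\|_{\mathcal H}^2\lesssim h^{1-b}$.

Assumption 1 is in force throughout. We write $\mathcal P_\alpha$ for the laws satisfying Assumptions 2 and 3, with $R,M,\sigma>0$ fixed.

**Remark 2.1.** (i) Assumptions 1 and 4 hold for periodic Sobolev kernels of order $b/2$. Assumption 4 is used only in Theorem 2.4(ii).

(ii) Assumption 2 is the source condition of [4]. Under Assumption 1, the requirement $s>1/2$ is equivalent to the embedding condition used there.

(iii) As in the theory of [17], the mean is known and the design is balanced.

The benchmark is
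$$r_{n,m}=\frac1n+(nm)^{-\frac{2s}{2s+1}}+\Big(\frac{\log n}{N}\Big)^{\frac{2s}{2s+1}}.$$
The $L^2$ bound in part (i) below is the rate of [4]. We include its short proof under the present assumptions.

**Proposition 2.2.** *Let $\alpha\le1$ and $\lambda=r_{n,m}^{1/(2\alpha)}$. Over $\mathcal P_\alpha$, the following hold.*

*(i) $\|\tilde C_\lambda^+-C_0\|^2\lesssim_p r_{n,m}$. If $\alpha\le1/2$ and $b>2$, then also $\|\tilde C_\lambda^+-C_0\|_n^2\lesssim_p r_{n,m}$.*

*(ii) If $\alpha\ge1/2$, then $\|\hat C_\lambda-C_0\|^2\lesssim_p r_{n,m}$.*

The next result (proved in Section 4.2) explains why part (ii) stops at $\alpha=1/2$.

**Proposition 2.3.** *For $\alpha<1/2$ and $0<\lambda\le1$,*
$$\sup_{C_0\succeq0,\ \|C_0\|_\alpha\le R}\ \inf_{C\in\mathcal K}\big\{\|C-C_0\|^2+\lambda\|C\|_{1/2}^2\big\}\asymp\lambda^{\frac{\alpha}{1-\alpha}}.$$

Without the constraint, the left side is at most $R^2\lambda^{2\alpha}$. The difference is already visible for $C_0=f\otimes f$ with $f=\psi_1+\delta\psi_K$. An approximation with error of order $\delta$ can ignore the entry $(K,K)$, which has size $\delta^2$. A PSD matrix that reproduces the entry $(1,K)$ cannot ignore it, and the penalty charges it at frequency $K$ in both variables. A penalty weak enough to admit this entry also admits a large block of noise.

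For $p\in\{1,2\}$, define
$$\beta_p=b+\frac1p-\frac12,\qquad \theta_p=\frac{\alpha\beta_p}{\alpha\beta_p+1-\alpha},\qquad \alpha_p=1-\frac{\beta_p}{2b}.$$
Thus $\theta_2=s/(s+1-\alpha)$, $\alpha_2=\frac12$ and $\alpha_1=\frac12-\frac1{4b}$. Moreover, $\theta_p<2s/(2s+1)$ exactly when $\alpha<\alpha_p$. Put
$$\rho_{n,m}=\frac1n+(nm)^{-\frac{2s}{2s+1}}+N^{-\theta_2}.$$
The following theorem (proved in Sections 4.3 and 4.5) gives the exact rate of the constrained estimator.

**Theorem 2.4.** *Let $\alpha<1/2$.*

*(i) For $\lambda=\rho_{n,m}^{(1-\alpha)/\alpha}$, we have $\|\hat C_\lambda-C_0\|^2\lesssim_p\rho_{n,m}$ over $\mathcal P_\alpha$.*

*(ii) Under Assumption 4, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\lambda>0}\ \sup_{\mathcal P_\alpha}\ \mathbb P\big\{\|\hat C_\lambda-C_0\|^2\ge c\rho_{n,m}\big\}>0.$$

Comparing exponents gives a new sampling threshold.

**Corollary 2.5.** *Let $\alpha<1/2$ and $m\asymp n^\gamma$. The ratio $\rho_{n,m}/r_{n,m}$ grows polynomially in $n$ if $\gamma<\frac{1-2\alpha}{2\alpha(b+1)}$, and is bounded otherwise.*

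**Remark 2.6.** Fix $s$ and let $b\to\infty$. The rate $r_{n,m}$ does not change, but $\theta_2$ decreases to $s/(s+1)$. This is the minimax exponent for covariance functions with no tensor-product structure [18]. In this limit, the constraint removes the whole advantage of mixed smoothness.

## 3. Convex Spectral Regularization

It is natural to ask whether another penalty avoids the loss. A *convex spectral penalty* is a convex map $\Psi$ from the PSD Hilbert–Schmidt operators on $\ell^2$ to $[0,\infty]$ such that $\Psi(0)=0$ and $\Psi(UHU^\top)=\Psi(H)$ for all orthogonal $U$. This includes every convex penalty in [17], as well as constraints on unitarily invariant norms.

Let $\mathcal E_1$ be the set of all solutions of
$$\min_{C\in\mathcal K}\big\{\|W-C\|_n^2+\Psi(H_C)\big\} \tag{3.1}$$
as $\Psi$ ranges over these penalties, and let $\mathcal E_2=\{\hat C_\lambda:\lambda>0\}$. Write
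$$\operatorname{err}(C)=\|C-C_0\|+\|C-C_0\|_n.$$
The second summand is the loss used in [17].

Fix a small $a\in(0,1]$. For $S\subset\{0,1,2,\dots\}$, consider the Gaussian model
$$X=Zf,\qquad f=a\sum_{\ell\in S}2^{-\ell s}\psi_{2^\ell},\qquad Z\sim N(0,1),\qquad \epsilon\sim N(0,\sigma^2). \tag{3.2}$$
The next theorem is proved in Section 4.4.

**Theorem 3.1.** *Let $p\in\{1,2\}$, $\frac1{2b}<\alpha<\alpha_p$ and $N^{-\theta_p}\ge1/n$. For every $\eta>0$, there are $c>0$ and integers $\ell_n$ with the following property. For all large $n$ and every $S\supset\{0,\ell_n\}$, with probability at least $1-\eta$ under (3.2):*

*(i) every $\hat C\in\mathcal E_p$ satisfies $\operatorname{err}(\hat C)^2\ge cN^{-\theta_p}$;*

*(ii) every $\hat C\in\mathcal E_p$ with $\|\hat C\|_{1/2}^2\le B_n:=N^{-\theta_p}(nm/\log^3N)^b$ satisfies $\|\hat C-C_0\|^2\ge cN^{-\theta_p}$.*

**Remark 3.2.** (i) The bounds hold simultaneously over $\mathcal E_p$. They therefore apply to cross-validation and to oracle choices of the penalty.

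(ii) For $S=\{0,\ell_n\}$, the law belongs to $\mathcal P_\alpha$. For $S=\{0,1,2,\dots\}$, it does not depend on $n$, and it satisfies the source condition with every exponent below $\alpha$. So for fixed $m$, there is a single Gaussian process on which the projected estimator is polynomially faster than all the fits in part (ii). If $b>2$, it is also polynomially faster than all of $\mathcal E_p$ in the loss $\operatorname{err}$.

The exponent $\theta_1$ cannot be improved (see Section 4.6).

**Theorem 3.3.** *Let $m$ be fixed and $\alpha<\alpha_1$. Suppose Assumptions 2 and 3 hold and $\sup_t\mathbb EX(t)^8+\mathbb E\epsilon^4\lesssim1$. Put $\delta^2=(\log^3n/n)^{\theta_1}$. Then every solution $\hat C$ of (3.1) with $\Psi(H)=\delta^{1/\alpha}\operatorname{tr}H$ satisfies $\operatorname{err}(\hat C)\lesssim_p\delta$.*

**Remark 3.4.** Three points are left open. We do not remove the norm restriction in Theorem 3.1(ii); for the Tikhonov penalty, Theorem 2.4(ii) needs no such restriction, but uses heavy-tailed errors when $\lambda$ is small. We do not determine the best convex penalty for $\alpha_1\le\alpha<1/2$ or for growing $m$. We do not treat nonconvex penalties.

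## 4. Proofs

Let $\check C$ be $\tilde C_\lambda$ or $\hat C_\lambda$. Let $C_*$ be deterministic and feasible for the same problem, and put $\Delta=\check C-C_*$. First-order optimality gives, for any weights with $d(w)<\infty$,
$$\|\Delta\|_n^2+\lambda\|\Delta\|_{1/2}^2\le\zeta_w\|\Delta\|_w+\langle C_0-C_*,\Delta\rangle_n-\lambda\langle C_*,\Delta\rangle_{1/2}. \tag{4.1}$$
By Young's inequality,
$$\|\Delta\|_n^2+\lambda\|\Delta\|_{1/2}^2\le2\zeta_w\|\Delta\|_w+\|C_0-C_*\|_n^2+\lambda\|C_*\|_{1/2}^2. \tag{4.2}$$
We also use $\mathbb E\|F\|_n^2=\|F\|^2$ for deterministic $F$, and $\mathbb E\|W\|_n^2\lesssim1$.

### 4.1. Proof of Proposition 2.2

Take $w=w^\lambda$, and note that $\lambda^{-1/b}\le(nm)^{1/(2s+1)}$. Lemmas A.1, A.2 and B.2(i) give $\zeta_w\lesssim_p\lambda^\alpha$ and $\varepsilon_w=o_p(1)$. So with probability tending to one, the left side of (4.1) is at least $\|\Delta\|_w^2/2$.

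For $\alpha\ge1/2$, take $C_*=C_0$, which is feasible for both problems. Since
$$\lambda|\langle C_0,\Delta\rangle_{1/2}|\le\lambda R\|\Delta\|_{1-\alpha}\le R\lambda^\alpha\|\Delta\|_w,$$
(4.1) gives $\|\Delta\|_w\lesssim_p\lambda^\alpha$. For $\alpha\le1/2$ and $\check C=\tilde C_\lambda$, use (4.2) with the approximant of Lemma B.2(ii). This gives
$$\operatorname{err}(\tilde C_\lambda)+\sqrt\lambda\,\|\tilde C_\lambda\|_{1/2}\lesssim_p\lambda^\alpha.$$
Projection onto the cone does not increase the $L^2$ distance to $C_0$, so the $L^2$ claims follow.

Finally, let $D=\tilde C_\lambda^+-\tilde C_\lambda$. Then $\|D\|\le\|\tilde C_\lambda-C_0\|$. Since $-D$ is $\tilde C_\lambda$ times a spectral projection, $\|\Lambda^{-1/2}D\|\lesssim\|\tilde C_\lambda\|_{1/2}$. Hence $\|D\|_{w'}\lesssim_p\lambda^\alpha$ for $w'_{jk}=1+\lambda\max(j,k)^b$. If $b>2$, then $d(w')\lesssim(nm)^{2/(2s+1)}$, and Lemma A.2 gives $\|D\|_n\lesssim_p\lambda^\alpha$. ∎

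### 4.2. Proof of Proposition 2.3

For real $K\ge1$, the matrix $C_K=\Pi_{[1,K]}C_0\Pi_{[1,K]}$ is PSD and satisfies
$$\|C_K-C_0\|\lesssim K^{-s},\qquad \|C_K\|_{1/2}\lesssim K^{b-2s}. \tag{4.3}$$
Choose an integer $K\ge2$ with $K\asymp\lambda^{-1/(2b-2s)}$. Then $K^{-2s}\asymp\lambda K^{2b-4s}\asymp\lambda^{\alpha/(1-\alpha)}$, which proves the upper bound.

For the lower bound, let $\delta=K^{-s}$ and $C_0=f\otimes f$ with $f=a(\psi_1+\delta\psi_K)$. For small $a$, we have $\|C_0\|_\alpha\le R$. If $C\succeq0$ and $\|C-C_0\|\le a^2\delta/2$, then $C_{1K}\ge a^2\delta/2$ and $C_{11}\le3a^2/2$. Therefore
$$C_{KK}\ge C_{1K}^2/C_{11}\ge a^2\delta^2/6. \tag{4.4}$$
In that case $\|C\|_{1/2}\ge C_{KK}/\tau_K\gtrsim K^{b-2s}$. So one of the two terms in the infimum is always $\gtrsim\lambda^{\alpha/(1-\alpha)}$. ∎

### 4.3. Proof of Theorem 2.4(i)

Put $\delta^2=\rho_{n,m}\le1$, $K=\delta^{-1/s}$ and $J=K^{1-\alpha}$, so that $\lambda=J^{-2b}$. The definition of $\rho_{n,m}$ gives
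$$\frac1n+\frac K{nm}+\frac{J^2}N\le3\delta^2,\qquad J^2\le K^2\le(nm)^{\frac2{2s+1}}. \tag{4.5}$$
Take $C_*=C_K$ and $x=\delta+\|\Delta\|+\sqrt\lambda\|\Delta\|_{1/2}$. By (4.3), $\|C_K-C_0\|+\sqrt\lambda\|C_K\|_{1/2}\lesssim\delta$.

The main step is to show that positivity confines $\Delta$ to a smaller ellipsoid than the penalty does. Hölder's inequality gives $\|\Delta\|_\alpha\le\lambda^{-\alpha}x=J^{2s}x$. Also $J^{2s}\delta=K^{s(1-2\alpha)}\ge1$. So both $C=\hat C_\lambda$ and $C=C_K$ satisfy
$$\|C\|\lesssim x/\delta,\qquad \|C\|_\alpha\lesssim J^{2s}x,\qquad \|C\|_{1/2}\lesssim J^bx.$$
Both are PSD, and $J^b=K^b\delta$. Lemma B.1(i) therefore yields
$$\sum_{j,k}k^bC_{jk}^2\lesssim\|C\|\|C\|_{1/2}\lesssim K^bx^2,\qquad \sum_{j,k}j^{2s}k^bC_{jk}^2\lesssim\|C\|_\alpha\|C\|_{1/2}\lesssim J^{2s+b}x^2.$$
Thus $\|\Delta\|_w\lesssim x$ for the symmetric weights
$$w_{jk}=1+(k/K)^b+(j/J)^{2s}(k/J)^b,\qquad j\le k.$$
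Clearly $d_1(w)\lesssim K$. Since $2\alpha<1$ and $2s+b>2$,
$$d(w)\lesssim\sum_{j\le J}J(J/j)^{2\alpha}+\sum_{j>J}j(J/j)^{2s+b}\lesssim J^2.$$
By (4.5) and Lemmas A.1 and A.2, $\zeta_w\lesssim_p\delta$ and $\varepsilon_w=o_p(1)$. Now (4.2) gives
$$x^2\lesssim\delta^2+\|C_0-C_K\|_n^2+\zeta_wx+\varepsilon_wx^2,$$
and hence $x\lesssim_p\delta$. ∎

### 4.4. Proof of Theorem 3.1

Write $\beta=\beta_p$ and $\theta=\theta_p$. Let $L\ge1$ be a constant to be chosen last. Implied constants may depend on $\eta$ but not on $L$, and $o(\cdot)$ refers to $n\to\infty$ with $L$ fixed.

Let $K=2^{\ell_n}$ be the power of two in $[LN^{\theta/(2s)},2LN^{\theta/(2s)})$, and put
$$\delta=K^{-s},\qquad J=\lceil K^{(b-s)/\beta}\rceil,\qquad \mathcal J=\{3,5,\dots,2J+1\}.$$
Then $\Pi_{\mathcal J}C_0=0$. Since $\frac\theta s\big(\frac{b-s}\beta+s\big)=1$, the ratio $J/(\delta\sqrt N)$ is bounded for fixed $L$, and
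$$J/(\delta\sqrt N)\ge\sqrt L. \tag{4.6}$$
The condition $\alpha<\alpha_p$ means $(b-s)/\beta>1/2$, so $J\le K=o(J^2)$. The condition $N^\theta\le n$ gives $K=o(n)$ and $nm\ge N^{(1+\theta)/2}$. Also $\theta>1/3$, because $s>1/2$. Consequently
$$\frac1{nm}+\frac KN=o(\delta^2),\qquad \frac{J^2\log N}{nm}\to0. \tag{4.7}$$

*Step 1: an event that does not involve the penalty.* Let $\Xi=(\xi_{jk})_{j,k\in\mathcal J}$ and $K'=K(\sqrt J/\delta)^{1/b}$. Define $w_{Kk}=1+(k/K)^b$ on row $K$, and $w'_{jk}=1+(k/K')^b$ on the rows $j\in\mathcal J$. All other entries of $w$ and $w'$ are infinite. We claim that the following hold with probability at least $1-\eta/2$:

- **(E1)** $\operatorname{tr}\Xi_+\gtrsim J^{3/2}N^{-1/2}$, $\|W\|_n^2\lesssim1$, and $\|F\|_n\le2\|F\|$ for all $F$ supported on $\mathcal J\times\mathcal J$.
- **(E2)** $\zeta_w\le\delta$, and $\|F\|_n\le2\|F\|_w$ for all $F$.
- **(E3)** If $p=1$, then $\zeta_{w'}\le J\delta$, and $\|F\|_n\le J\|F\|_{w'}$ for all $F$.

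(E1) follows from Lemmas A.2 and A.3. For (E2), we have $d(w)\lesssim K\le J^2$, and (A.1) gives
$$\mathbb E\zeta_w^2\lesssim\frac{\delta^2}n+\frac{K\delta^2+1}{nm}+\frac KN=o(\delta^2).$$
For (E3), $K'\le J^{2+2\alpha+1/(2b)}=o(J^3)$ because $\alpha<\alpha_1$. Hence $\mathbb E\zeta_{w'}^2\lesssim J/(nm)+JK'/N=o(J^2\delta^2)$. Also $d(w')=o(J^4)$, so $\varepsilon_{w'}=o_p(J^2)$ by Lemma A.2 and (4.7).

On this event, suppose that some $\hat C\in\mathcal E_p$ has $\operatorname{err}(\hat C)\le a^2\delta/2$. Let $\hat H=H_{\hat C}$, and let $G$ be the residual operator of Lemma A.4. For every coordinate set $I$,
$$\operatorname{tr}(\Pi_IG\hat H)=\langle W-C_0,\Pi_I\hat C\rangle_n+\langle C_0-\hat C,\Pi_I\hat C\rangle_n. \tag{4.8}$$

*Step 2: fitting the signal forces the penalty to be weak.* The argument for (4.4) applies, so $\hat C_{KK}\gtrsim\delta^2$ and $\hat H_{KK}\gtrsim K^b\delta^2$.

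Suppose that $\|\hat H\|_{\rm op}\le K^b$. The row $F=\Pi_{\{K\}}\hat C$ has $\|F\|\lesssim\delta$. By Lemma B.1(i),
$$\|F\|_w^2\lesssim\delta^2+K^{-b}\hat C_{KK}\|\hat H\|_{\rm op}\lesssim\hat C_{KK}.$$
Therefore (4.8) and (E2) give
$$(G\hat H)_{KK}\lesssim\delta\,\hat C_{KK}^{1/2}\lesssim\hat C_{KK}\lesssim K^{-b}\hat H_{KK}. \tag{4.9}$$

*Step 3: a weak penalty cannot resist the noise.* Let $Q$ be the projection onto the positive eigenspace of $\Xi$, regarded as a function on $T\times T$. Then $\|Q\|\le\sqrt J$ and $0\preceq H_Q\preceq\tau_{2J+1}^{-1}\Pi_{\mathcal J}$. We claim that
$$\langle G,H_Q\rangle\lesssim\sqrt J\,\delta. \tag{4.10}$$

*Case $p=2$.* Let $\hat C=\hat C_\lambda$. The optimality conditions over the cone are $G\preceq\lambda\hat H$ and $G\hat H=\lambda\hat H^2$. If $\|\hat H\|_{\rm op}>K^b$, then $\lambda K^{2b}\le\lambda\|\hat H\|^2\le\|W\|_n^2\lesssim1$. Otherwise, (4.9) gives $\lambda\hat H_{KK}^2\lesssim K^{-b}\hat H_{KK}$. In both cases, $\lambda\lesssim K^{-2b}\delta^{-2}\lesssim J^{-2b}$. Hence
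$$\langle G,H_Q\rangle\le\lambda\langle\hat H,H_Q\rangle\lesssim\lambda J^{2b}\|\Pi_{\mathcal J}\hat C\|\|Q\|\lesssim\sqrt J\,\delta.$$

*Case $p=1$.* Here $K^{-b}J^{b+1}\lesssim\sqrt J\,\delta$, so it suffices to prove $\langle G,H_Q\rangle\lesssim K^{-b}J^{b+1}$. If $\|\hat H\|_{\rm op}>K^b$, this follows from Lemma A.4(iii).

Otherwise, apply Lemma A.4 with $h=\hat H_{KK}/2\gtrsim K^b\delta^2$. The $(K,K)$ entry of Lemma A.4(ii), together with (4.9), gives $g_*\lesssim K^{-b}$. By Lemma A.4(i),
$$\langle G,H_Q\rangle\lesssim K^{-b}J^{b+1}+\frac{J^b}{K^b\delta^2}\operatorname{tr}(\Pi_{\mathcal J}G\hat H).$$
Now $\|\Pi_{\mathcal J}\hat C\|\le\delta$ and $\operatorname{tr}(\Pi_{\mathcal J}\hat C)\le\sqrt J\,\delta$. Lemma B.1(i) gives
$$\|\Pi_{\mathcal J}\hat C\|_{w'}^2\lesssim\delta^2+K'^{-b}\sqrt J\,\delta K^b=2\delta^2.$$
By (4.8) and (E3), $\operatorname{tr}(\Pi_{\mathcal J}G\hat H)\lesssim J\delta^2$. This proves (4.10).

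*Step 4: conclusion.* By (E1) and (4.10),
$$J^{3/2}N^{-1/2}\lesssim\operatorname{tr}\Xi_+=\langle W-C_0,Q\rangle_n=\langle G,H_Q\rangle+\langle\hat C-C_0,Q\rangle_n\lesssim\sqrt J\,\delta.$$
For large $L$, this contradicts (4.6). Thus $\operatorname{err}(\hat C)>a^2\delta/2$ throughout $\mathcal E_p$. Since $\delta\ge(2L)^{-s}N^{-\theta/2}$, part (i) follows.

For part (ii), take $\mu=(\log^{5/2}N/(nm))^b$. Then $\varepsilon_{w^\mu}=o_p(1)$ and $\mu B_n=o(N^{-\theta})$. Since $\|C_0\|_{1/(2b)}\lesssim1$ uniformly in $S$, Lemma B.2(ii) supplies $C_*$ with
$$\|C_0-C_*\|^2+\mu\|C_*\|_{1/2}^2\lesssim\mu^{1/b}=o(N^{-\theta}).$$
Therefore, with probability tending to one and uniformly over $\|C\|_{1/2}^2\le B_n$,
$$\|C-C_0\|_n\le2\|C-C_*\|_{w^\mu}+\|C_*-C_0\|_n\le2\|C-C_0\|+o_p(N^{-\theta/2}).$$
Part (ii) now follows from part (i), with a smaller $c$. ∎

### 4.5. Proof of Theorem 2.4(ii)

The first two terms of $\rho_{n,m}$ are known minimax lower bounds [4], and the usual constructions lie in $\mathcal P_\alpha$. For $1/n$, compare $X=aZ\psi_1$ with $X=a(1+n^{-1/2})Z\psi_1$. For the second term, take Gaussian errors and $X=\pm a(\psi_1+g)$ with a random sign, where
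$$g=c'D^{-s-1/2}\sum_{j=D+1}^{2D}\omega_j\psi_j,\qquad \omega_j\in\{0,1\},\qquad D\asymp(nm)^{\frac1{2s+1}}.$$
Revealing the signs bounds the Kullback–Leibler divergences by $O(c'^2D)$. Two such covariance functions differ by at least $a^2\|g-g'\|_{L^2}$. The Varshamov–Gilbert bound and [15, Theorem 2.5] then apply for small $c'$.

We may therefore assume that $N^{-\theta}$, with $\theta=\theta_2$, is the largest term of $\rho_{n,m}$. Put $K_0=N^{\theta/(2s)}\le(nm)^{1/(2s+1)}$ and $\lambda_*=N^{-b(1-\theta)}=K_0^{2s-2b}$.

*Case $\lambda\ge\lambda_*$.* We have $\|\hat C_\lambda\|_{1/2}^2\le\|W\|_n^2/\lambda_*$. Since $2s+1>2$,
$$(\lambda_*B_n)^{-1}=\big(K_0^2\log^3N/(nm)\big)^b\to0.$$
So Theorem 3.1(ii) applies, with $S=\{0,\ell_n\}$.

*Case $\lambda<\lambda_*$.* We use rare large errors, a standard device for least squares lower bounds (cf. [5]). Let $X=0$, $N'=nm(m-1)$ and $q=N'^{-1/2}$. Let $\epsilon$ equal $\pm\sigma q^{-1/2}$ with probability $q/2$ each, and zero otherwise.

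Consider the event that one subject has exactly two nonzero errors, of equal sign, and every other subject has at most one. Its probability is at least
$$\tfrac14(1-mq)\big(1-\tfrac1{2n}\big)^{n-1}\ge\tfrac18-o(1).$$
Condition on errors in this event, and let $t,t'$ be the two locations. Then $W$ equals $W_0=\sigma^2\sqrt{N'}$ at $(t,t')$ and $(t',t)$, and vanishes at all other pairs.

Let $h=\max\{\lambda^{1/(2b)},N^{-1/2}/12\}$, which tends to zero. With probability $1-o(1)$, we have $t,t'\in[h,1-h]$. Let $U$ be the multiple of $(\varphi_t+\varphi_{t'})\otimes(\varphi_t+\varphi_{t'})$ with $U(t,t')=1$. Then $U\in\mathcal K$, $0\le U\le4$ and $\|U\|_{1/2}\lesssim h^{1-b}$.

Let $\nu$ count the other design pairs at which $U\ne0$. Given $t,t'$, its expectation is at most $16Nh^2+16mh\le32Nh^2$. So $\nu\le128Nh^2$ with probability at least $3/4$. This forces $\nu=0$ if $h=N^{-1/2}/12$, and otherwise $h^{2b}=\lambda$.

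The criterion, multiplied by $N'$, equals $2(W_0-C(t,t'))^2+\mathcal Q(C)$, where
$$\mathcal Q(C)=\sum_{\text{other pairs}}C^2+N'\lambda\|C\|_{1/2}^2.$$
For either value of $h$, we have $\mathcal Q(U)\lesssim N\lambda h^{2-2b}\le Nh^2$.

Put $y=\hat C_\lambda(t,t')$. Comparison with small multiples of $U$ shows that $y>0$. Comparison with $yU$ and with multiples of $\hat C_\lambda$ gives
$$2y(W_0-y)=\mathcal Q(\hat C_\lambda)\le y^2\mathcal Q(U).$$
Hence $y\gtrsim\sqrt N/(Nh^2)$ and $\|\hat C_\lambda\|_{1/2}\lesssim yh^{1-b}$. Lemma B.1(ii) gives
$$y\lesssim\|\hat C_\lambda\|^{1-1/b}(yh^{1-b})^{1/b},$$
that is, $\|\hat C_\lambda\|\gtrsim yh$. Thus $\|\hat C_\lambda-C_0\|^2\gtrsim1/(Nh^2)\ge N^{-\theta}$ with probability at least $1/20$. ∎

### 4.6. Proof of Theorem 3.3

Put $K=\delta^{-1/s}$, $J=K^{(b-s)/\beta_1}$ and $\lambda=\delta^{1/\alpha}=K^{-b}$. Then
$$K\le J^2=\delta^2n/\log^3n,\qquad J^{-2s}\le\delta,\qquad K^b\delta=J^{b+1/2}.$$
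Take $C_*$ from Lemma B.2(iii). Set $\Delta=\hat C-C_*$ and $x^2=\delta^2+\|\Delta\|^2+\lambda\operatorname{tr}H_{\hat C}$. Optimality gives
$$\|\hat C-C_0\|_n^2+\lambda\operatorname{tr}H_{\hat C}\le O_p(\delta^2)+2\langle W-C_0,\Delta\rangle_n. \tag{4.11}$$

We have $\|\Delta\|_{1/2}\lesssim K^bx^2$. Comparison with $C=0$ also gives $\|\Delta\|_{1/2}\lesssim_pK^b$. Thus $\|\Delta\|_{w^\mu}^2\lesssim_px^2$ for $\mu=K^{-2b}$. Since $K^{1+2s}\le n$, Lemma A.2 yields $\|\Delta\|^2\le\|\Delta\|_n^2+o_p(1)x^2$. By (4.11), it remains to show that $\langle W-C_0,\Delta\rangle_n=o_p(1)x^2$.

Let $\Xi=(\xi_{jk})_{j,k\ge1}$. The blocks with $uv\le J^2$ contain $O(J^2\log n)$ entries, each with second moment $O(1/n)$. They contribute $o_p(\delta)\|\Delta\|$.

For the remaining blocks, assume $u\le v$ by symmetry, so that $v>J$. Let $C$ be $\hat C$ or $C_*$. Then
$$\operatorname{tr}C^{uu}\lesssim\min\big\{u^{-b}K^bx^2,\ \sqrt u\,(u^{-2s}+x)\big\}\lesssim\frac{\sqrt J\,x^2}{\delta}\,\omega_u,$$
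where $\omega_u=(J/u)^{2s-1/2}$ for $u\le J$ and $\omega_u=(J/u)^b$ for $u>J$. Positivity gives $\|C^{uv}\|_{S_1}^2\le\operatorname{tr}C^{uu}\operatorname{tr}C^{vv}$. These blocks therefore contribute at most a constant times $\Upsilon\sqrt J\,x^2/\delta$, where
$$\Upsilon=\sum_{u\le v,\ uv>J^2}\|\Xi^{uv}\|_{\rm op}\sqrt{\omega_u\omega_v}.$$

For each of the finitely many pairs $(l,l')$, apply Lemma B.3(ii) to the sum over subjects. The residuals $e_i=Y_{il}Y_{il'}-C_0(t_{il},t_{il'})$ have bounded fourth moments given the design, so $\mathbb E\max_ie_i^2\lesssim\sqrt n$. The variance parameter is $O(v/n)$, and the expected largest squared summand is $O(uvn^{-3/2})$. Since $J\le\sqrt n$,
$$\mathbb E\|\Xi^{uv}\|_{\rm op}\lesssim\log(2v)\sqrt{v/n}\,\big(1+\sqrt{u/J}\big).$$
Summing first over $v$ and then over $u$,
$$\mathbb E\Upsilon\lesssim\sqrt{\frac Jn}\Big[\log n\sum_{u\le J}(u/J)^{\frac b2-\frac14-s}+\sum_{u>J}\log(2u)(J/u)^{b-1}\Big]\lesssim\sqrt{\frac Jn}\log n.$$
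Here $u$ runs over powers of two, and $\frac b2-\frac14-s>0$ because $\alpha<\alpha_1$. The contribution is thus $O_p(x^2/\sqrt{\log n})$. Hence $x\lesssim_p\delta$, and (4.11) bounds the empirical error as well. ∎

## Appendix A. Supplementary Results

The first lemma is a version of the variance calculation in [2, 4].

**Lemma A.1.** *Let $x_j=\langle X,\psi_j\rangle_{L^2}$ and $V=\|X\|_{L^2}^2+\sigma^2$. Under Assumption 3,*
$$\mathbb E\xi_{jk}^2\lesssim\frac{\mathbb Ex_j^2x_k^2}n+\frac{\mathbb EV(x_j^2+x_k^2)}{nm}+\frac{\mathbb EV^2}N. \tag{A.1}$$
*Consequently, $\mathbb E\zeta_w^2\lesssim1/n+d_1(w)/(nm)+d(w)/N$.*

*Proof.* For one subject, let
$$U=\frac1{m(m-1)}\sum_{l\ne l'}Y_l\psi_j(t_l)Y_{l'}\psi_k(t_{l'}).$$
Then $\xi_{jk}$ is an average of $n$ independent copies of $U-\mathbb E[U\mid t_1,\dots,t_m]$, so $n\mathbb E\xi_{jk}^2\le\mathbb EU^2$. Given $X$, the observations are i.i.d., and $Y_l\psi_j(t_l)$ has mean $x_j$ and second moment at most $\kappa^2V$.

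Expand $U^2$ and condition on $X$. Disjoint index pairs contribute $x_j^2x_k^2$. Pairs sharing one index form a fraction $O(1/m)$ and contribute at most $\kappa^2V(x_j^2+x_k^2)$. Pairs sharing both indices form a fraction $O(1/m^2)$ and contribute at most $\kappa^4V^2$. The last claim follows from $\sum_jx_j^2=\|X\|_{L^2}^2$. ∎

**Lemma A.2.** *With $d=d(w)$ and $\omega=d\log(2+d)/(nm)$, we have $\mathbb E\varepsilon_w\lesssim\sqrt\omega+\omega$.*

*Proof.* We use Hoeffding's representation [6], as in [12]. The quantity $\|F\|_n^2$ is the average, over permutations $\pi$ of $\{1,\dots,m\}$, of the empirical means of $F^2$ at the $n'=n\lfloor m/2\rfloor$ i.i.d. points $(t_{i,\pi(2r-1)},t_{i,\pi(2r)})$. By Jensen's inequality, it suffices to treat one permutation.

Let $z=(w_{jk}^{-1/2}\psi_j(t)\psi_k(t'))_{j,k}$. We must bound the expected operator norm of an average of $n'$ independent copies of $zz^\top-\mathbb Ezz^\top$. Here $|z|^2\le\kappa^4d$ and $\mathbb Ezz^\top=\operatorname{diag}(w_{jk}^{-1})$. The matrix variance is dominated by $(\kappa^4d/n')\operatorname{diag}(w_{jk}^{-1})$. After raising one diagonal entry to $\kappa^4d/n'$, the ratio of its trace to its norm is at most $1+d$. Apply Lemma B.3(i) to finite sections and use monotone convergence. ∎

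**Lemma A.3.** *In model (3.2), let $\mathcal J=\{3,5,\dots,2J+1\}$ with $J\to\infty$ and $J=o(n)$, and let $\Xi=(\xi_{jk})_{j,k\in\mathcal J}$. For each $\eta>0$ there is $c>0$, independent of $J$ and $S$, such that $\operatorname{tr}\Xi_+\ge cJ^{3/2}N^{-1/2}$ with probability at least $1-\eta$ for large $n$.*

*Proof.* Let $\phi_l=(\psi_j(t_l))_{j\in\mathcal J}$. The matrix $\Xi$ is an average of $n$ independent copies of $\Gamma=\frac1{m(m-1)}\sum_{l<l'}D_{ll'}$, where
$$D_{ll'}=e_{ll'}(\phi_l\phi_{l'}^\top+\phi_{l'}\phi_l^\top),\qquad e_{ll'}=Y_lY_{l'}-f(t_l)f(t_{l'}).$$
Since $f$ is orthogonal to $\psi_j$ for $j\in\mathcal J$, we have $\mathbb E[D_{ll'}\mid Z,t_l,\epsilon_l]=0$, and likewise with $l'$ in place of $l$. So a product of entries of the $D$'s has mean zero if some observation index occurs in only one factor. In particular, distinct $D$'s are uncorrelated, and only $O(m^4)$ quadruples contribute to a fourth moment.

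Given the design, $e_{ll'}$ has variance at least $\sigma^4$ and bounded fourth moment. Also $|\phi_l|^2\le\kappa^2J$ and $\mathbb E\phi_l\phi_l^\top=I$. It follows that, for deterministic symmetric $B$,
$$\mathbb E\|\Gamma\|^2\asymp\frac{J^2}{m^2},\qquad \|\mathbb E\Gamma^2\|_{\rm op}\lesssim\frac J{m^2},\qquad \mathbb E\langle\Gamma,B\rangle^2\lesssim\frac{\|B\|^2}{m^2},\qquad \mathbb E\|\Gamma\|^4\lesssim\frac{J^4}{m^4}.$$
By independence across subjects, $\mathbb E\|\Xi\|^2\asymp J^2/N$, $\mathbb E(\operatorname{tr}\Xi)^2\lesssim J/N$, and
$$\operatorname{Var}\|\Xi\|^2\lesssim\frac{J^4}{nN^2}+\frac{J^2}{N^2},\qquad \mathbb E\operatorname{tr}\Xi^4\le\frac{3\operatorname{tr}\big((\mathbb E\Gamma^2)^2\big)}{n^2}+\frac{\mathbb E\|\Gamma\|^4}{n^3}\lesssim\frac{J^3}{N^2}.$$
Thus $\|\Xi\|^2\gtrsim J^2/N$ with probability tending to one, and $\|\Xi\|_{S_4}^4\lesssim_pJ^3/N^2$. Conclude using $\|\Xi\|_{S_1}\ge\|\Xi\|^3/\|\Xi\|_{S_4}^2$ and $2\operatorname{tr}\Xi_+=\|\Xi\|_{S_1}+\operatorname{tr}\Xi$. ∎

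The next lemma rests on the alignment between a matrix and a subgradient of a spectral function, which is classical in finite dimensions [10].

**Lemma A.4.** *Let $\hat C\in\mathcal E_1$ and $\hat H=H_{\hat C}$. Define the symmetric finite-rank operator $G$ by $\langle G,H_F\rangle=\langle W-\hat C,F\rangle_n$ for $F\in\mathcal H_2$. Then $G\hat H=\hat HG\succeq0$, and for every $h>0$ there is $g_*\ge0$ such that*

*(i) $G\preceq g_*I+h^{-1}G\hat H$;*

*(ii) $G\hat H\succeq g_*(\hat H-hI)$.*

*Moreover,*

*(iii) $\|\hat H\|_{\rm op}\,G\preceq\frac14\|W\|_n^2\,I$.*

*Proof.* For orthogonal $U$, the penalty is at most $\Psi(\hat H)$ on the segment from $\hat H$ to $U\hat HU^\top$. Optimality gives $\langle G,U\hat HU^\top-\hat H\rangle\le0$. Take $U=e^{t\Omega}$ with $\Omega=G\hat H-\hat HG$ and differentiate at $t=0$. This shows that $\Omega=0$.

Choose a common orthonormal eigenbasis of $G$ and $\hat H$, with eigenvalues $(g_\nu,h_\nu)$. Letting $U$ exchange two basis vectors gives $(g_\nu-g_{\nu'})(h_\nu-h_{\nu'})\ge0$. Since $G$ has finite rank and $\hat H$ is compact, there are indices with $g_{\nu'}=0$ and $h_{\nu'}$ arbitrarily small. Hence $g_\nu\ge0$ whenever $h_\nu>0$.

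Put $g_*=\max\{g_\nu:h_\nu\le h\}\ge0$. Then $g_\nu\ge g_*$ whenever $h_\nu>h$, and (i) and (ii) follow eigenvalue by eigenvalue. Finally, the largest $g_\nu$ is attained at an index where $h_\nu$ is largest. Therefore
$$\|\hat H\|_{\rm op}\max_\nu g_\nu\le\operatorname{tr}(G\hat H)=\langle W-\hat C,\hat C\rangle_n\le\tfrac14\|W\|_n^2.\qquad∎$$

## Appendix B. Technical Results

**Lemma B.1.** *Let $C\in\mathcal K$.*

*(i) For nonnegative diagonal matrices $A$ and $B$,*
$$\|ACB\|^2\le\|ACA\|\|BCB\|,\qquad \|ACB\|^2\le\operatorname{tr}(ACA)\|BCB\|_{\rm op}.$$

*(ii) $\|C\|_\infty\lesssim\|C\|^{1-1/b}\|C\|_{1/2}^{1/b}$.*

*Proof.* (i) For finite sections, $\|ACB\|^2=\operatorname{tr}(C^{1/2}A^2C^{1/2}\cdot C^{1/2}B^2C^{1/2})$. The two factors have the same nonzero eigenvalues as $ACA$ and $BCB$. Apply Hölder's inequality and pass to the limit.

(ii) By (i), $\|C^{uv}\|^2\le\|C^{uu}\|\|C^{vv}\|$. Hence
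$$\|C\|_\infty\le\kappa^2\sum_{u,v}\sqrt{uv}\,\|C^{uv}\|\le\kappa^2\Big(\sum_u\sqrt{u\|C^{uu}\|}\Big)^2.$$
Use $\|C^{uu}\|\lesssim\min\{\|C\|,u^{-b}\|C\|_{1/2}\}$, and split the dyadic sum where these two bounds agree. ∎

**Lemma B.2.** *Let $0<\mu\le1$ and $K\ge1$.*

*(i) $d_1(w^\mu)\lesssim\mu^{-1/b}$ and $d(w^\mu)\lesssim\mu^{-1/b}\log(e/\mu)$.*

*(ii) For $0<\gamma\le1/2$, there is $C_*\in\mathcal H_2$ with $\|C_0-C_*\|^2+\mu\|C_*\|_{1/2}^2\le\mu^{2\gamma}\|C_0\|_\gamma^2$.*

*(iii) If $C_0\succeq0$, $\|C_0\|_\alpha\le R$ and $\alpha<\alpha_1$, there is $C_*\in\mathcal K$ with $\|C_0-C_*\|\lesssim K^{-s}$ and $\operatorname{tr}H_{C_*}\lesssim K^{b-2s}$.*

*Proof.* (i) The $j$th row sum is $\lesssim\min\{y,y^b\}$, where $y=\mu^{-1/b}/j$. Sum over $j$.

(ii) Keep the entries of $C_0$ with $\tau_j\tau_k\ge\mu$.

(iii) Write the Cholesky decomposition $C_0=\sum_jg_jg_j^\top$, where $g_j$ vanishes in coordinates below $j$. For powers of two $u$, let $C^{[u]}=\sum_{u\le j<2u}g_jg_j^\top$. This matrix has rank at most $u$ and is supported on indices at least $u$. Since $0\preceq C^{[u]}\preceq C_0$, we have $\|C^{[u]}\|_\alpha\le R$.

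As $b-2s>1/2$, we can fix $\chi\in(0,1)$ with $\chi(b-2s)>1/2$. Put $K_u=Ku^{-\chi}$ and $C_*^{[u]}=\Pi_{[1,K_u]}C^{[u]}\Pi_{[1,K_u]}$. Then
$$\|C^{[u]}-C_*^{[u]}\|\lesssim(uK_u)^{-s},\qquad \operatorname{tr}H_{C_*^{[u]}}\le\sqrt u\,\|C_*^{[u]}\|_{1/2}\lesssim\sqrt u\,K_u^{b-2s}.$$
Both bounds are summable over powers of two, so $C_*=\sum_uC_*^{[u]}$ has the required properties. ∎

**Lemma B.3.** *Let $\Sigma=\sum_iS_i$ be a finite sum of independent centered random matrices.*

*(i) ([13, Corollary 7.3.2].) Suppose the $S_i$ are symmetric, $\|S_i\|_{\rm op}\le L$ and $\mathbb E\Sigma^2\preceq V$. With $D=\log(1+2\operatorname{tr}V/\|V\|_{\rm op})$,*
$$\mathbb E\|\Sigma\|_{\rm op}\lesssim\sqrt{D\|V\|_{\rm op}}+DL.$$

*(ii) ([14, Theorem 1].) Suppose the $S_i$ are $u\times v$. With $D=1+\log(u+v)$,*
$$\mathbb E\|\Sigma\|_{\rm op}\lesssim\sqrt{D\max\{\|\mathbb E\Sigma\Sigma^\top\|_{\rm op},\|\mathbb E\Sigma^\top\Sigma\|_{\rm op}\}}+D\big(\mathbb E\max_i\|S_i\|_{\rm op}^2\big)^{1/2}.$$
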